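# CHIRP: A Newton-type algorithm for federated learning that competes with the best low-rank sharing of local Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Newton-type federated learning, each of $M$ agents can afford only a few vectors to describe its $n\times n$ Hessian. In the SHED algorithm, these are the leading local eigenvectors. We ask which vectors should be sent, given that the server needs the *average* Hessian. Our benchmark is the least spectral error $\varepsilon_q$ available to a planner who sees all local Hessians and selects a rank-$q$ part of each. Local eigenvectors can miss it by a factor polynomial in $n$, even with polynomially more vectors. We show that it suffices for all agents to multiply their Hessians by the *same* vectors. There always exist $O(q+\log M)$ common vectors with error $O(\varepsilon_q)$. Relative to the average $(q+1)$-th local eigenvalue, which governs SHED, the exact worst-case ratio for $s$ common vectors is $(s-1)/(s-q-1)$. Our algorithm, CHIRP, reaches error $4\varepsilon_q$ with high probability in $O(\log n)$ rounds and with $O(q\log^2 n)$ Hessian–vector products per agent, for any number of agents and any conditioning. This number of rounds is optimal among protocols based on such products.

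## 1. Introduction

In federated learning, agents minimize the average of their costs by exchanging messages with a server, the Master. Curvature information can remove much of the dependence on the condition number, but full Hessians are too large to transmit. Agents therefore send low-rank descriptions of them.

In SHED (Dal Fabbro et al., 2022), each agent sends its $q$ leading eigenvectors. The guaranteed convergence rate depends on the average of the $(q+1)$-th local eigenvalues. This is the best rank-$q$ description of each Hessian taken alone.

The Master, however, only uses the average. A large eigenvalue that belongs to one agent is diluted by averaging, whereas a smaller one shared by many agents survives. An agent cannot distinguish the two from its own data.

This suggests a question. *What is the best joint choice of the shared vectors, and can it be approached without first collecting the Hessians?* We show that it can. The agents do not need individually chosen directions, and in least squares they only need to evaluate gradients at broadcast points.

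### 1.1 Related work

**Second-order federated methods.** SHED builds on the spectral truncation of Erdogdu and Montanari (2015). The low-rank version of FedNL (Safaryan et al., 2022) sends leading eigenvectors of local Hessian corrections. FLECS (Agafonov et al., 2022) is the closest to our work in form: its direct update averages local Nyström approximations obtained from a common sketch. That sketch is drawn independently of the data. Proposition 8 shows that neither local eigenvectors nor such sketches can approach our benchmark.

**Low-rank approximation.** For a single matrix, a Gaussian sketch gives a near-optimal Nyström approximation in trace norm (Halko et al., 2011; Tropp et al., 2017; Epperly and Webber, 2026). Persson et al. (2024) treat correlated sketches, and Frangella et al. (2023) treat preconditioning. In spectral norm, $O(\log n)$ block iterations suffice (Musco and Musco, 2015), and the logarithm is necessary (Simchowitz et al., 2018). Applied to the average Hessian, these methods compete with rank $q$ in total. Our benchmark has rank up to $Mq$. Kressner and Lam (2023) use one random sketch for a whole family of matrices, with bounds in terms of Frobenius tails. We know of no earlier spectral-norm guarantee relative to the best joint choice of low-rank parts.

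**Techniques.** Sampling from the current residual goes back to Deshpande et al. (2006). Passing from weighted traces to the spectral norm is the principle of matrix multiplicative weights (Arora and Kale, 2007). Theorem 1 maximizes a product of determinants, in the spirit of plank theorems (Ortega-Moreno, 2021), and sums second-order conditions as in Mei et al. (2017).

### 1.2 Contribution

Our main result is CHIRP (Common Hessian Iterated Residual Probing). In $N$ rounds it comes within a factor $2n^{6/N}$ of the planner's error (Theorem 5). With $O(\log n)$ rounds, the planner's error replaces the average local eigenvalue in the convergence bound of SHED, up to a constant. The price is a factor $O(\log^2 n)$ in the number of vectors. The gain can be polynomial in $n$.

We also bound how many common vectors are needed when the Hessians are known (Theorems 1 and 2). Finally, we show that feedback from the Master is necessary, and that the factor $n^{\Theta(1/N)}$ cannot be avoided with Hessian–vector products.

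### 1.3 Organization of the paper

Section 2 defines the benchmark. Section 3 proves the main results in the least squares case, and Section 4 treats convex costs. Section 5 contains the lower bounds. Two longer proofs are in Appendix A.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite (PSD) order. Eigenvalues are listed in decreasing order. A Gaussian matrix has independent standard normal entries. Throughout, $1\le q<n$ and arithmetic is exact.

## 2. Problem formulation

We minimize $f=\frac1M\sum_{i=1}^M f^{(i)}$ over $\mathbb R^n$ and denote the minimizer by $\theta^*$.

**Assumption 1.** Each $f^{(i)}$ is twice continuously differentiable, with Hessian $H^{(i)}(\theta)\succeq\mu_iI$. The numbers $\mu_i\ge0$ are known and their mean $\bar\mu$ is positive. The Hessian $H(\theta)$ of $f$ is $\ell$-Lipschitz.

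For example, $\mu_i$ can be the regularization parameter. Fix a point at which the Hessians are evaluated, and put
$$A_i=H^{(i)}-\mu_iI\succeq0,\qquad A=\frac1M\sum_iA_i .$$

### 2.1 A Newton-type method based on low-rank parts

Suppose that the Master knows matrices $0\preceq L_i\preceq A_i$, with mean $\hat A$, and a number $\rho\ge\|A-\hat A\|$. It can then iterate
$$\theta^{t+1}=\theta^t-\hat H^{-1}\nabla f(\theta^t),\qquad \hat H=\hat A+(\bar\mu+\rho)I. \tag{1}$$
By construction,
$$\hat H\succeq(\bar\mu+\rho)I,\qquad 0\preceq\hat H-H\preceq\rho I. \tag{2}$$
In least squares, the error therefore contracts by a factor $\rho/(\bar\mu+\rho)$. The least $\rho$ available with $q$ vectors per agent is
$$\varepsilon_q:=\min\Big\{\Big\|\frac1M\sum_i(A_i-L_i)\Big\|\ :\ 0\preceq L_i\preceq A_i,\ \operatorname{rank}L_i\le q\Big\}. \tag{3}$$

Choosing local eigenvectors shows that
$$\varepsilon_q\le\bar\lambda_{q+1}:=\frac1M\sum_i\lambda_{q+1}(A_i).$$
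For $\mu_i=\lambda_n(H^{(i)})$, the least squares factor proved for SHED equals $\rho/(\bar\mu+\rho)$ with $\rho=\bar\lambda_{q+1}/2$.

Fix a minimizer in (3) and write $E_i=A_i-L_i$. Since $B^TL_iB$ has rank at most $q$, Weyl's inequality gives, for every $B\in\mathbb R^{n\times n}$,
$$\sum_{j>q}\lambda_j(B^TA_iB)\le\operatorname{tr}(B^TE_iB). \tag{4}$$

### 2.2 Common probes

A *probe* is a broadcast vector $x$, to which agent $i$ replies with $A_ix$. In least squares this is $\nabla f^{(i)}(x)-\nabla f^{(i)}(0)-\mu_ix$.

Suppose that the columns of $X$ have been probed, and let $S$ be their span. The Master can form the Nyström approximations
$$A_i\langle S\rangle=A_iX(X^TA_iX)^\dagger X^TA_i .$$
Let $Q_i$ be the orthogonal projector onto $(A_i^{1/2}S)^\perp$. The residual $A_i/S:=A_i-A_i\langle S\rangle$ satisfies the standard identities
$$A_i/S=A_i^{1/2}Q_iA_i^{1/2},\qquad y^T(A_i/S)y=\min_{x\in S}\,(y-x)^TA_i(y-x). \tag{5}$$
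Define
$$\hat A(S)=\frac1M\sum_iA_i\langle S\rangle,\qquad R(S)=A-\hat A(S),\qquad \sigma_s=\inf_{\dim S\le s}\|R(S)\|.$$
By (5), $R(S)$ is PSD, vanishes on $S$, and decreases in the PSD order as $S$ grows. Also $\sigma_s\ge\varepsilon_s$. For $s\ge q+2$ we write
$$\gamma=\frac{s-1}{s-q-1}.$$

### 2.3 The algorithm in a nutshell

The Master does not know $R(S)$, but it can multiply vectors by $R(S)$ in one round. It keeps a pool of random blocks of vectors. In each round it adds one block to $S$ and multiplies the others by the new residual. The remaining blocks thus turn towards the directions that are still badly approximated on average. They have not yet influenced $S$, so their randomness is still fresh when they are used.

## 3. Linear regression (least squares)

Here the Hessians are constant. The approximation results of this section hold for arbitrary PSD matrices $A_1,\dots,A_M$.

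### 3.1 Centralized choice of the probes

We first ask what is lost by using one subspace for everyone. The $M$ leading eigenspaces may together span $\mathbb R^n$. Even so, the loss relative to $\bar\lambda_{q+1}$ is bounded independently of $M$ and $n$.

**Theorem 1.** *If $s\ge q+2$, then*
$$\sigma_s\le\frac{s-1}{s-q-1}\,\bar\lambda_{q+1}.$$
*No smaller constant is valid for all $M$ and $n$. If $s\le q+1$, no finite constant is valid.*

**Proof.** We may assume $s<n$. Let $U_i\in\mathbb R^{n\times q}$ contain orthonormal leading eigenvectors of $A_i$, and fix $\rho_i>\lambda_{q+1}(A_i)$. Over matrices $X=[x_1,\dots,x_s]$ with orthonormal columns, maximize
$$F(X)=\sum_i\rho_i\log\det\Gamma_i,\qquad \Gamma_i=U_i^TXX^TU_i .$$
The function $e^F$ is continuous, and it is positive at a generic $X$. Hence a maximizer exists, and all its $\Gamma_i$ are invertible. Let $S$ be its range.

Fix a unit vector $y\perp S$ and put
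$$b_i=U_i^Ty,\qquad c_{ij}=U_i^Tx_j,\qquad \beta_i=b_i^T\Gamma_i^{-1}b_i .$$
Replacing $x_j$ by $x_j\cos t+y\sin t$ preserves orthonormality and changes $\Gamma_i$ by
$$t\,(b_ic_{ij}^T+c_{ij}b_i^T)+t^2(b_ib_i^T-c_{ij}c_{ij}^T)+O(t^3).$$
The coefficient of $t^2$ in $\log\det\Gamma_i$ is therefore
$$\beta_i-c_{ij}^T\Gamma_i^{-1}c_{ij}-(b_i^T\Gamma_i^{-1}c_{ij})^2-\beta_i\,c_{ij}^T\Gamma_i^{-1}c_{ij}.$$
Since $\sum_jc_{ij}c_{ij}^T=\Gamma_i$, these coefficients sum over $j$ to $(s-q-1)\beta_i-q$. Maximality gives
$$\sum_i\rho_i\beta_i\le\frac{q}{s-q-1}\sum_i\rho_i. \tag{6}$$

The vector $z_i=XX^TU_i\Gamma_i^{-1}b_i$ lies in $S$ and satisfies
$$U_i^T(y-z_i)=0,\qquad \|y-z_i\|^2=1+\beta_i .$$
By (5), $y^T(A_i/S)y\le\rho_i(1+\beta_i)$. Then (6) yields $y^TR(S)y\le\frac{\gamma}{M}\sum_i\rho_i$. As $R(S)$ vanishes on $S$, this bounds its norm. Letting $\rho_i\downarrow\lambda_{q+1}(A_i)$ proves the inequality.

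For sharpness, take $s\ge q+1$ and $n=s+1$. Let $A_i=I+\Lambda P_i$, where $\Lambda>0$ and the $P_i$ are independent uniformly random orthogonal projectors of rank $q$. Then $\bar\lambda_{q+1}=1$. For a unit vector $y$ and $S=y^\perp$, (5) gives
$$\|R(S)\|=\frac1M\sum_i\frac1{y^TA_i^{-1}y}=\frac1M\sum_i\Big(1-\frac{\Lambda}{1+\Lambda}\|P_iy\|^2\Big)^{-1}.$$
For fixed $\Lambda$ the summands are bounded and uniformly Lipschitz in $y$. As $M\to\infty$, the average thus converges almost surely to its mean, uniformly on the sphere.

This mean does not depend on $y$. As $\Lambda\to\infty$, it increases to $\mathbb E[1/Z]$, where $Z\sim\mathrm{Beta}(\frac{n-q}2,\frac q2)$. The limit is $\frac{n-2}{n-q-2}=\gamma$ for $s\ge q+2$, and it is infinite for $s=q+1$. Smaller $s$ follow by monotonicity. ∎

In particular, $\sigma_{2q+1}\le2\bar\lambda_{q+1}$. The planner's error can be far below $\bar\lambda_{q+1}$, but logarithmically many additional probes suffice to compete with it too.

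**Theorem 2.** *Let $\eta>0$. If*
$$\sqrt{s-1}>(1+1/\eta)\sqrt q+\sqrt{2\ln M},$$
*then $\sigma_s\le(1+\eta)^2\varepsilon_q$. In particular, $\sigma_s\le4\varepsilon_q$ for $s\ge8q+4\ln M+2$.*

**Proof.** See Appendix A. ∎

Both theorems use knowledge of all the Hessians. We now find a good subspace from the replies alone.

### 3.2 Federated least squares

> **Algorithm 1: CHIRP**
>
> **Input:** block size $s$, integer $J\ge1$.
>
> Set $S\leftarrow\{0\}$. For each $T$ in the list $1,1,2,2,4,4,\dots,2^{J-1},2^{J-1}$, run the following *epoch*.
>
> 1. The Master draws independent Gaussian matrices $X_1,\dots,X_T\in\mathbb R^{n\times s}$.
> 2. For $t=1,\dots,T$:
>    - The Master broadcasts $X_t,\dots,X_T$.
>    - Agent $i$ returns $A_iX_t,\dots,A_iX_T$.
>    - The Master sets $S\leftarrow S+\operatorname{range}X_t$ and updates $\hat A(S)$.
>    - For every $j>t$, the Master sets $X_j\leftarrow AX_j-\hat A(S)X_j$.
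>
> **Output:** $\hat A(S)$.

Individual replies are needed only for the block $X_t$. For the other blocks, the Master only uses their average.

We use the following known bound (Tropp et al., 2017, Theorem A.1, based on Halko et al., 2011). If $K$ is PSD, $G\in\mathbb R^{n\times s}$ is Gaussian and $s\ge q+2$, then
$$\mathbb E\operatorname{tr}(K/\operatorname{range}G)\le\gamma\sum_{j>q}\lambda_j(K). \tag{7}$$

**Lemma 3.** *For every fixed $B\in\mathbb R^{n\times n}$,*
$$\mathbb E\operatorname{tr}\big(B^TR(\operatorname{range}BG)\,B\big)\le\gamma\,\varepsilon_q\|B\|_F^2 .$$

**Proof.** By (5), $B^T(A_i/\operatorname{range}BG)B=(B^TA_iB)/\operatorname{range}G$. By (7) and (4), its expected trace is at most $\gamma\operatorname{tr}(B^TE_iB)$. Average over $i$ and use $\frac1M\sum_iE_i\preceq\varepsilon_qI$. ∎

One block therefore controls one weighted trace. To control the spectral norm, we need a direction with large final residual to have been amplified throughout the epoch. This is not automatic, because the residuals do not commute. It follows from their monotonicity.

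**Lemma 4.** *Let $R_1\succeq\dots\succeq R_T\succeq0$ and $B=R_{T-1}\cdots R_1$, with $B=I$ if $T=1$. Then*
$$\operatorname{tr}(B^TR_TB)\ge\|R_T\|^{2T-1}.$$

**Proof.** Assume $r=\|R_T\|>0$. Let $z_T$ be a unit leading eigenvector of $R_T$, and put $z_t=R_tz_{t+1}$ for $t<T$. We show by backward induction that
$$z_t^TR_tz_t\ge r\|z_t\|^2,\qquad\|z_t\|\ge r^{T-t}.$$
Both hold for $t=T$. Assume them for $t+1$, and let $a_k=z_{t+1}^TR_t^kz_{t+1}$. Since $R_t\succeq R_{t+1}$, we have $a_1\ge ra_0>0$. Cauchy–Schwarz then gives
$$\frac{a_3}{a_2}\ge\frac{a_2}{a_1}\ge\frac{a_1}{a_0}\ge r .$$
As $a_2=\|z_t\|^2$ and $a_3=z_t^TR_tz_t$, both claims follow for $t$.

Finally, $B^Tz_T=z_1$ and $R_T\succeq rz_Tz_T^T$. The trace is thus at least $r\|z_1\|^2\ge r^{2T-1}$. ∎

**Theorem 5.** *Algorithm 1 uses $N=2^{J+1}-2$ rounds and $sN(N+10)/12$ probes, and $\dim S\le sN$. For every $q\le s-2$,*
$$\Big(\mathbb E\,\|A-\hat A(S)\|^{N/2}\Big)^{2/N}\le n^{6/N}\,\frac{s-1}{s-q-1}\,\varepsilon_q .$$

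**Proof.** An epoch of length $T$ uses $T$ rounds and $sT(T+1)/2$ probes, and adds at most $sT$ dimensions. Summing gives the counts.

*One epoch.* Put $\beta=\gamma\varepsilon_q$ and condition on everything before the epoch. Let $G_1,\dots,G_T$ be its Gaussian matrices. Let $R_0$ be the initial residual and $R_t$ the residual after round $t$. Define $B_1=I$ and $B_{t+1}=R_tB_t$.

In round $t$, the broadcast blocks are $B_tG_j$ for $j\ge t$. By induction, $B_t$ depends only on $G_1,\dots,G_{t-1}$, so it is independent of $G_t$.

Let $m_t=\operatorname{tr}(B_t^TR_tB_t)$. Since $R_t\preceq R(\operatorname{range}B_tG_t)$, Lemma 3 gives
$$\mathbb E\,m_t\le\beta\,\mathbb E\|B_t\|_F^2 .$$
Since $0\preceq R_t\preceq R_0$,
$$\|B_{t+1}\|_F^2=\operatorname{tr}(B_t^TR_t^2B_t)\le\|R_0\|\,m_t .$$
Start from $\|B_1\|_F^2=n$ and alternate these two inequalities. With Lemma 4, we obtain
$$\mathbb E\|R_T\|^{2T-1}\le\mathbb E\,m_T\le n\,\beta^T\|R_0\|^{T-1}. \tag{8}$$

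*All epochs.* Let $r,r',r''$ be the residual norms before, between and after the two epochs of length $T$. Suppose that
$$\mathbb E\,r^{T-1}\le n^3\beta^{T-1}. \tag{9}$$
This is trivial for $T=1$. By (8) and (9), $\mathbb E(r')^{2T-1}\le n^4\beta^{2T-1}$. Since $\frac{T-1}{2T-1}\le\frac12$, Jensen's inequality gives $\mathbb E(r')^{T-1}\le n^2\beta^{T-1}$. A second use of (8) yields
$$\mathbb E(r'')^{2T-1}\le n^3\beta^{2T-1},$$
which is (9) for length $2T$. For the last pair of epochs, $2T-1=N/2$, and the theorem follows. ∎

The approximation factor involves neither $M$ nor the size of the eigenvalues, and the algorithm needs no estimate of $\varepsilon_q$. For $0<\eta\le1$, taking $s=O(q/\eta)$ and $N=O(\eta^{-1}\log n)$ gives expected error at most $(1+\eta)\varepsilon_q$.

**Corollary 6.** *Let $0<\delta<1$. In $O(\log(n/\delta))$ rounds and with $O(q\log^2(n/\delta))$ probes, the Master obtains $\hat A$ and $\rho$ such that, with probability at least $1-\delta$,*
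$$\|A-\hat A\|\le4\varepsilon_q,\qquad \|A-\hat A\|\le\rho\le8\varepsilon_q. \tag{10}$$
*On this event, in least squares, iteration (1) satisfies*
$$\|\theta^{t+1}-\theta^*\|\le\Big(1-\frac{\bar\mu}{\bar\mu+8\varepsilon_q}\Big)\|\theta^t-\theta^*\| .$$

**Proof.** Take $s=2q+1$, so that $\gamma=2$. Take the least $J$ with $N/2\ge\log_2(2n^3/\delta)$. By Theorem 5 and Markov's inequality, $R=R(S)$ has norm at most $4\varepsilon_q$, except with probability $\delta/2$.

Next draw a uniform unit vector $g$. With $k=\lceil\log_2(2\sqrt n/\delta)\rceil$ further probes, compute $\rho=2\|R^kg\|^{1/k}$. Always $\rho\le2\|R\|$. If $y$ is a unit leading eigenvector of $R$, then $\rho\ge\|R\|$ whenever $|y^Tg|\ge2^{-k}$. This fails with probability at most $\sqrt n\,2^{-k}\le\delta/2$, which proves (10).

Finally, $\theta^{t+1}-\theta^*=\hat H^{-1}(\hat H-H)(\theta^t-\theta^*)$, and (2) applies. ∎

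By (2), we also have $H\preceq\hat H\preceq(1+8\varepsilon_q/\bar\mu)H$. Conjugate gradients preconditioned by $\hat H$ thus reduce the cost gap by a factor $\epsilon$ in $O(\sqrt{1+\varepsilon_q/\bar\mu}\,\log(2/\epsilon))$ further rounds of one vector each.

## 4. Federated learning with convex cost

For a general cost, a renewal of the curvature information at $\theta^0$ consists of running the procedure of Corollary 6 with Hessian–vector products at $\theta^0$. As in SHED, the resulting matrix is then reused. No agent forms or diagonalizes a Hessian.

**Corollary 7.** *Under Assumption 1, let $\ell\|\theta^0-\theta^*\|\le\bar\mu/3$, and let $\varepsilon_q$ refer to the Hessians at $\theta^0$. On the event (10), iteration (1) satisfies, for all $t\ge0$,*
$$\|\theta^{t+1}-\theta^*\|\le\Big(1-\frac{\bar\mu}{2(\bar\mu+8\varepsilon_q)}\Big)\|\theta^t-\theta^*\| .$$

**Proof.** We follow the outdated-Hessian argument of Dal Fabbro et al. (2022). Put $e_t=\|\theta^t-\theta^*\|$. We have $\nabla f(\theta^t)=\tilde H(\theta^t-\theta^*)$, where $\tilde H$ is the mean of the Hessian along the segment from $\theta^*$ to $\theta^t$. Lipschitz continuity gives $\|\tilde H-H(\theta^0)\|\le\ell e_0+\ell e_t/2$. By (2),
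$$e_{t+1}\le\frac{\rho+\ell e_0+\ell e_t/2}{\bar\mu+\rho}\,e_t .$$
If $e_t\le e_0$, the numerator is at most $\rho+\bar\mu/2$. Induction and $\rho\le8\varepsilon_q$ complete the proof. ∎

## 5. Comparison against other algorithms

### 5.1 Algorithms without feedback

A *local rule of rank $r$* selects $0\preceq L_i\preceq A_i$ of rank at most $r$, using only $A_i$, the index $i$, and possibly shared randomness. This covers the low-rank part of SHED. It also covers Nyström approximation with any data-independent sketch.

**Proposition 8.** *For every $k\ge3$, there is a random instance with $M=k^2$ and $n=k^3+k$ such that:*

1. *$\varepsilon_1\le\sigma_1\le k^{-2}$;*
2. *every local rule of rank $r\le k/2$ has $\mathbb E\|A-\hat A\|\ge1/(2k)$;*
3. *every matrix of rank less than $k$ is at spectral distance at least $1/k$ from $A$.*

**Proof.** Split $\mathbb R^n$ orthogonally into $k$ lines, spanned by unit vectors $u_a$, and $k^2$ subspaces of dimension $k$, with projectors $P_{ab}$. Here $1\le a,b\le k$. Rotate the whole configuration uniformly at random, and give agent $(a,b)$ the matrix
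$$A_{ab}=u_au_a^T+P_{ab}.$$

The single probe $\sum_au_a$ gives the Nyström approximations $u_au_a^T$. The residual is $k^{-2}\sum_{a,b}P_{ab}$, which proves 1. The $u_a$ are eigenvectors of $A$ with eigenvalue $1/k$, which proves 3.

Condition on $A_{ab}$ and on the randomness of the rule. Then $u_a$ is uniform on the unit sphere of the range of $A_{ab}$, which has dimension $k+1$. Since $\operatorname{tr}L_{ab}\le r$, we get $\mathbb E\,u_a^TL_{ab}u_a\le r/(k+1)$. Summing over the $k$ agents $(1,b)$ gives
$$\mathbb E\,u_1^T(A-\hat A)u_1\ge\frac1k\Big(1-\frac r{k+1}\Big)\ge\frac1{2k}.\qquad∎$$

The gap also appears in the iterates. Take least squares with $H^{(i)}=A_i+k^{-2}I$, and run SHED with one eigenvector per round. During its first $k$ rounds, its Hessian estimate is at least $I/2$, while $\|H\|\le3/(2k)$. Each step retains at least a fraction $1-3/k$ of the error. From any starting point, halving the error therefore takes at least $k/6=\Omega(n^{1/3})$ rounds.

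On the same instance, CHIRP contracts the error by $8/9$ per round, after $O(\log n)$ rounds and $O(\log^2n)$ vectors per agent.

### 5.2 Algorithms with fewer rounds

The next bound already holds for one agent. It is a variant of the lower bound of Simchowitz et al. (2018), included to assess Theorem 5.

**Proposition 9.** *Let $C\ge1$. Suppose that a protocol sees only the replies to $m\ge1$ probes, made in $N$ rounds. If, on every input, it returns $\hat A$ with $\|A-\hat A\|\le C\varepsilon_1$ with probability at least $3/4$, then*
$$C\ge\frac1{68}\Big(\frac n{8m}\Big)^{1/(2N)}.$$

**Proof.** See Appendix A. ∎

A constant factor thus requires $\Omega(\log n)$ rounds, even with $n^{0.99}$ probes. By Theorem 5, any number of agents can be served in the same order of rounds as a single one.

## 6. Conclusions

Leading local eigenvectors can be polynomially worse than the best joint choice of shared vectors. That choice can be matched up to a constant by common probes, found in an optimal number of rounds.

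Our benchmark concerns low-rank parts $L_i\preceq A_i$. It does not include rescaled unbiased sketches (Pilanci and Wainwright, 2017), whose errors can cancel across agents. We have also assumed that all agents answer all probes, and we have not studied finite precision.

Two quantitative questions remain open. The first is whether the term $\log M$ in Theorem 2 is necessary. The second is whether the $O(q\log^2n)$ probes of CHIRP can be reduced to the $O(q\log n)$ that suffice for one matrix.

## Appendix A.

### Proof of Theorem 2

We use the escape theorem of Gordon (1988), combined with Gaussian concentration, in the following form. Let $\mathcal T$ be a closed subset of the unit sphere of $\mathbb R^n$ with $\mathbb E\sup_{z\in\mathcal T}g^Tz\le\omega<\sqrt{s-1}$, where $g$ is a standard normal vector. If $G\in\mathbb R^{n\times s}$ is Gaussian, then
$$\mathbb P(\mathcal T\cap\ker G^T\ne\emptyset)\le\exp\big(-(\sqrt{s-1}-\omega)^2/2\big). \tag{11}$$

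*Choice of a covariance.* Fix $\tau>0$. Let $\mathcal D$ be the set of PSD matrices of trace one. For $\Sigma\in\mathcal D$, define
$$w_i=\frac\eta q\big(\operatorname{tr}(\Sigma E_i)+\tau\big),\qquad C_i=w_i^{-1/2}\,\Sigma^{1/2}A_i^{1/2},\qquad K_i=C_i^TC_i,$$
$$D_i=A_i^{1/2}(I+K_i)^{-1}A_i^{1/2},\qquad D(\Sigma)=\frac1M\sum_iD_i .$$
By (4) with $B=\Sigma^{1/2}$,
$$\sum_{j>q}\lambda_j(K_i)\le q/\eta. \tag{12}$$
Hence
$$\operatorname{tr}(\Sigma D_i)=w_i\operatorname{tr}\big(K_i(I+K_i)^{-1}\big)\le w_i(q+q/\eta)=(1+\eta)\big(\operatorname{tr}(\Sigma E_i)+\tau\big).$$
Averaging gives $\operatorname{tr}(\Sigma D(\Sigma))\le(1+\eta)(\varepsilon_q+\tau)$ for every $\Sigma\in\mathcal D$.

We now use the standard fixed-point argument for variational inequalities. The map sending $\Sigma$ to the Frobenius projection of $\Sigma+D(\Sigma)$ onto $\mathcal D$ is continuous. By Brouwer's theorem it has a fixed point $\Sigma$. At this point, $\operatorname{tr}((\Sigma'-\Sigma)D(\Sigma))\le0$ for all $\Sigma'\in\mathcal D$. Maximizing over $\Sigma'$ yields
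$$\|D(\Sigma)\|\le(1+\eta)(\varepsilon_q+\tau). \tag{13}$$

*Choice of a subspace.* For this $\Sigma$, define the compact sets
$$\mathcal T_i=\{C_iv:\ \|C_iv\|=1,\ \|v\|^2\le1/\eta\},$$
and disregard those that are empty. Let $P$ project onto $q$ leading left singular vectors of $C_i$. For $z\in\mathcal T_i$,
$$g^Tz\le\|Pg\|+\eta^{-1/2}\|C_i^T(I-P)g\| .$$
By (12), the expectation of the right side is at most $\omega=(1+1/\eta)\sqrt q$.

The hypothesis on $s$ makes the probability in (11) less than $1/M$. Hence there is a $G$ for which $\ker G^T$ misses every $\mathcal T_i$. Put $S=\operatorname{range}(\Sigma^{1/2}G)$.

The projector $Q_i$ in (5) has range $\ker(G^TC_i)$. Every unit vector $v$ in this range satisfies $\|C_iv\|^2<\eta$. Otherwise $C_iv/\|C_iv\|$ would belong to $\mathcal T_i\cap\ker G^T$. Thus
$$\|(I+K_i)^{1/2}Q_i(I+K_i)^{1/2}\|=\|Q_i(I+K_i)Q_i\|\le1+\eta .$$
Equivalently, $Q_i\preceq(1+\eta)(I+K_i)^{-1}$. By (5), $A_i/S\preceq(1+\eta)D_i$. Average over $i$, apply (13), and let $\tau\downarrow0$.

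The last statement follows with $\eta=1$, since $(2\sqrt q+\sqrt{2\ln M})^2\le8q+4\ln M$. ∎

### Proof of Proposition 9

We use the spiked model of Simchowitz et al. (2018) and an information recursion in the manner of Price and Woodruff (2013). Take $M=1$, $\lambda=48C$ and
$$A=3I+W+\lambda uu^T .$$
Here $u$ is a uniform unit vector. The matrix $W$ is symmetric, independent of $u$, and has density proportional to $e^{-n\|W\|_F^2/4}$. Extend the protocol arbitrarily to inputs that are not PSD, and symmetrize its output.

The claim is trivial for $n\le8$. For $n\ge9$, we have $\mathbb P(\|W\|>3)\le2e^{-n/4}\le1/4$ (Davidson and Szarek, 2001). If $\|W\|\le3$, then $A\succeq0$ and $\varepsilon_1\le6$. With probability at least $1/2$, therefore,
$$\|\hat A-\lambda uu^T\|\le6C+6\le\lambda/4 .$$
On this event, a unit leading eigenvector $v$ of $\hat A$ satisfies $(u^Tv)^2\ge1/2$. Hence $\mathbb E(u^Tv)^2\ge1/4$.

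Now fix the random seed of the protocol. Let $\Pi_t$ project onto the span of the probes of the first $t$ rounds. Consider the joint law of $u$ and the replies in these rounds. Let $\mathcal K_t$ be its relative entropy with respect to the same law with the spike removed, so that $\mathcal K_0=0$.

The replies reveal exactly $A-(I-\Pi_t)A(I-\Pi_t)$. These are orthogonal projections of $A$ onto increasing subspaces of symmetric matrices, each determined by earlier replies. In this space $W$ is isotropic Gaussian with variance $2/n$. The chain rule gives
$$\mathcal K_t=\frac{n\lambda^2}4\,\mathbb E\big[1-(1-\|\Pi_tu\|^2)^2\big]\le\frac{n\lambda^2}2\,\mathbb E\|\Pi_tu\|^2. \tag{14}$$

For a fixed projector $\Pi$ of rank at most $m$, write $u=g/\|g\|$ with $g$ standard normal. Jensen's inequality, conditionally on $u$, gives
$$\mathbb E\,e^{n\|\Pi u\|^2/4}\le\mathbb E\,e^{\|\Pi g\|^2/4}\le2^{m/2}.$$
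Without the spike, the replies are independent of $u$. So if $\Pi$ is determined by the first $t$ rounds of replies, the Donsker–Varadhan inequality gives
$$\frac n4\,\mathbb E\|\Pi u\|^2\le\mathcal K_t+\frac m2. \tag{15}$$

Taking $\Pi=\Pi_{t+1}$ and using (14), we get $\mathcal K_{t+1}\le2\lambda^2(\mathcal K_t+m/2)$. It follows that
$$\mathcal K_N+\frac m2\le\frac m2\,(1+2\lambda^2)^N .$$
Apply (15) with $\Pi=vv^T$ and average over the seed. This yields $n\le8m(1+2\lambda^2)^N\le8m(68C)^{2N}$. ∎

## References

- A. Agafonov, D. Kamzolov, R. Tappenden, A. Gasnikov and M. Takáč. FLECS: A federated learning second-order framework via compression and sketching. arXiv:2206.02009, 2022.
- S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.
- N. Dal Fabbro, S. Dey, M. Rossi and L. Schenato. SHED: A Newton-type algorithm for federated learning based on incremental Hessian eigenvector sharing. arXiv:2202.05800, 2022.
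- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- E. Epperly and R. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
- M. Erdogdu and A. Montanari. Convergence rates of sub-sampled Newton methods. *NeurIPS*, 2015.
- Z. Frangella, J. Tropp and M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 2023.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- D. Kressner and H. Y. Lam. Randomized low-rank approximation of parameter-dependent matrices. arXiv:2302.12761, 2023.
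- S. Mei, T. Misiakiewicz, A. Montanari and R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
- C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.
- O. Ortega-Moreno. An optimal plank theorem. *Proc. Amer. Math. Soc.*, 2021.
- D. Persson, N. Boullé and D. Kressner. Randomized Nyström approximation of non-negative self-adjoint operators. arXiv:2404.00960, 2024.
- M. Pilanci and M. Wainwright. Newton sketch: A near linear-time optimization algorithm with linear-quadratic convergence. *SIAM J. Optim.*, 2017.
- E. Price and D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.
- M. Safaryan, R. Islamov, X. Qian and P. Richtárik. FedNL: Making Newton-type methods applicable to federated learning. *ICML*, 2022.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
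- J. Tropp, A. Yurtsever, M. Udell and V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. *NeurIPS*, 2017; arXiv:1706.05736.
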